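# Exact Concentration Comparisons for Gaussian Block Diagonal Matrices with Applications to Channel Sensing and Trace Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Concentration bounds for random block diagonal matrices suggest a hierarchy: a dense matrix preserves the norm of a signal most reliably, independent diagonal blocks come next, and one repeated block comes last. An ordering of upper bounds, however, need not be an ordering of probabilities. In this paper we determine when the hierarchy holds exactly for Gaussian entries. With $J$ blocks of size $M\times N$, independent blocks are at least as reliable as a repeated block, for every fixed signal and every tolerance, if and only if $M\ge4$, $J\le2$, or $N=1$. A dense i.i.d. Gaussian matrix with the same number of rows is always at least as reliable as either. In the other direction, if the covariance of the measurements has effective rank $\nu\ge4$, the failure probability at every tolerance is at most that of a normalized chi-squared variable with $\nu$ degrees of freedom. Earlier comparisons treat the two tails separately and require the tolerance to exceed a threshold. We remove the threshold by proving convexity properties of the densities of sums of gamma variables. Finally, we discuss applications to Toeplitz matrices and to Gaussian trace estimation, where we obtain a stronger form of a conjecture of Hallman for four or more probes.

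**Index Terms:** Block diagonal matrices, Concentration of measure, Gaussian quadratic forms, Majorization, Toeplitz matrices

## I. Introduction

Many acquisition systems cannot mix all the entries of a signal. A sensor network, for example, observes $x\in\mathbb R^{NJ}$ as separate blocks $x_1,\dots,x_J\in\mathbb R^N$ and compresses each one locally:

$$
\Phi x=\begin{bmatrix}\Phi_1&&\\&\ddots&\\&&\Phi_J\end{bmatrix}
\begin{bmatrix}x_1\\ \vdots\\ x_J\end{bmatrix}. \tag{1}
$$

Suppose that $\Phi_j$ has $M_j$ rows and i.i.d. $\mathcal N(0,1/M_j)$ entries. Following Park, Yap, Rozell, and Wakin [1], we call $\Phi$ *Distinct Block Diagonal* (DBD) when the blocks are independent and *Repeated Block Diagonal* (RBD) when they are equal.

The analysis in [1] bounds the failure probability

$$
P\left(\left|\|\Phi x\|_2^2-\|x\|_2^2\right|>\epsilon\|x\|_2^2\right). \tag{2}
$$

When all $M_j=M$ and $\epsilon$ is small, the exponents for RBD, DBD, and dense matrices scale with three quantities $\Lambda\le\Gamma\le MJ$, where $\Lambda$ and $\Gamma$ measure the diversity of the signal blocks. This invites a question about the probabilities themselves. *Can repeating a block ever make norm preservation more likely? Can either structure beat a dense matrix?*

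The second answer is no. The first depends on the height of the blocks: repetition can help when they have one, two, or three rows, and it never helps when they have four or more. We also prove a lower bound on the success probability that holds for blocks of any height, provided that the effective rank of the measurements is at least four. All of these results concern Gaussian entries and one fixed signal at a time.

Section II fixes notation and reviews earlier comparisons. Section III states the main results, and Section IV describes the density properties behind them. Section V gives applications. Proofs are collected in the appendices.

## II. Background and Related Work

### A. Gaussian Measurement Spectra

By a *Gaussian measurement matrix* we mean a matrix with jointly Gaussian, zero-mean entries such that $\mathbf E\|\Phi x\|_2^2=\|x\|_2^2$. For $x\ne0$, its *spectrum* $\sigma_1\ge\sigma_2\ge\cdots$ consists of the eigenvalues of the covariance of $\Phi x/\|x\|_2$. These sum to one, and

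$$
P_\sigma(I):=P\left(\frac{\|\Phi x\|_2^2}{\|x\|_2^2}\in I\right)=P\Big(\sum_i\sigma_iZ_i^2\in I\Big),
$$

where the $Z_i$ are independent standard Gaussians. The *effective rank* is $1/\sigma_1$. For real $\nu>0$, write

$$
p_\nu(I):=P(\chi^2_\nu/\nu\in I).
$$

For integer $\nu$, this is the success probability of a dense i.i.d. Gaussian matrix with $\nu$ rows.

Let $\gamma$ be the diagonal of the Gram matrix $[\langle x_i,x_j\rangle]$, and let $\lambda$ be its vector of eigenvalues. The DBD spectrum contains $M_j$ copies of $\gamma_j/(M_j\|\gamma\|_1)$ for each $j$. The RBD spectrum contains $M$ copies of $\lambda_j/(M\|\lambda\|_1)$ for each $j$.

We write $\sigma\prec\sigma'$ if the two vectors have equal sums and, after sorting in decreasing order and padding with zeros, every partial sum of $\sigma$ is at most that of $\sigma'$. Schur's theorem gives $\gamma\prec\lambda$ [2].

**Definition II.1.** *An interval $I=[a,b]$ with $0\le a<b<\infty$ is* admissible *if*

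$$
ab\le1\le\frac{a+b}{2}.
$$

An admissible interval has $a<1<b$. Examples are $[\max(0,1-\epsilon),1+\epsilon]$, which corresponds to (2); $[(1-\epsilon)^2,(1+\epsilon)^2]$ for $0<\epsilon\le1$, which is used in the experiments of [1]; and $[1/K,K]$ for $K>1$.

### B. Existing Comparison Inequalities

Later work established restricted isometry bounds for block diagonal matrices [3] and better exponential bounds for Gaussian quadratic forms [4]. Bounds of this kind do not order the probabilities (2).

The model for an exact ordering is Proschan's theorem [5]: a weighted average of i.i.d. *symmetric* log-concave variables becomes more concentrated as its weights become more even. For chi-squared variables, which are skewed, one-sided comparisons were developed by Bock et al. [6] and by Székely and Bakirov [7]. Roosta-Khorasani and Székely [8] order the upper tails of weighted averages of $\chi_M^2/M$ variables beyond $1+1/M$, and the lower tails below $1-2/M$. For three or more blocks, adding these comparisons covers

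$$
\epsilon>\min(1,2/M).
$$

For the value $M=4$ used in the experiments of [1], this means $\epsilon>1/2$. Hallman [9] obtains a comparison with $p_\nu$ in terms of the effective rank, again above a threshold, and conjectures that the threshold is at most $2/\nu$.

A threshold is unavoidable when the tails are treated separately. For example, $P(\chi_4^2/4>1)\approx0.406$, whereas $P(\chi_8^2/8>1)\approx0.433$. Near the mean, the more even spectrum can have the larger upper tail, and one must show that the lower tail compensates.

Two other results are related. Yu [10] proved that the distribution functions of two comparable sums cross exactly once when $M\ge2$, and that this can fail when $M=1$. A recent preprint [11] studies monotonicity in the spectrum for a different functional, arising in differential privacy. To our knowledge, the comparisons below have not been established for all tolerances.

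## III. Main Comparison Inequalities

### A. Distinct Versus Repeated Blocks

Our first result applies to any two Gaussian measurement matrices whose largest spectral values are sufficiently repeated.

**Theorem III.1.** *Suppose that $\sigma\prec\sigma'$ are spectra, and that the largest entry of each has multiplicity at least four. Then for every admissible $I$,*

$$
P_\sigma(I)\ge P_{\sigma'}(I),
$$

*with equality only if $\sigma=\sigma'$.*

*Proof:* See Appendix E.

The number four cannot be lowered, as the following classification shows.

**Theorem III.2.** *Consider Gaussian DBD and RBD matrices with $J$ blocks of size $M\times N$.*

1. *If $M\ge4$, $J\le2$, or $N=1$, then $P_{\rm DBD}(I)\ge P_{\rm RBD}(I)$ for every $x\ne0$ and every admissible $I$. When $M\ge4$, equality holds exactly when the signal blocks are mutually orthogonal.*
2. *If $M\le3$, $J\ge3$, and $N\ge2$, then for every $0<\epsilon\le1/6$ there is a signal for which (2) is strictly smaller for the RBD matrix than for the DBD matrix. When $M\le2$, this holds for every $0<\epsilon<1$.*

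*Proof:* See Appendix G.

The reversal occurs for one strong block together with two equal weak blocks orthogonal to it. (Yu's counterexample [10] also has one large and two small weights.) Repetition increases the variance contributed by the weak blocks. This helps if the density contributed by the strong block is convex near its mean, and the density $f$ of $\chi_M^2/M$ satisfies

$$
f''(1)/f(1)=2-M/2.
$$

This calculation suggests the threshold $M=4$. Theorem III.1 shows that no other signal or tolerance produces a reversal beyond it.

The advantage in these examples is small. For $M=2$, $\gamma=(0.9,0.05,0.05)$, and $\epsilon=0.2$, the success probabilities are approximately $0.1659$ (RBD) and $0.1654$ (DBD).

### B. Block Diagonal Versus Dense Matrices

Although monotonicity fails for short blocks, the best and worst cases do not change.

**Theorem III.3.** *Let $k_1,\dots,k_n$ be positive integers, let $u$ be a probability vector, and let $Q=\sum_i u_i\chi^2_{k_i}/k_i$ have independent terms. For every admissible $I$, we have $p_1(I)<p_2(I)<\cdots$ and*

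$$
p_{\min_i k_i}(I)\le P(Q\in I)\le p_{\sum_i k_i}(I).
$$

*Equality holds on the right exactly when $u$ is proportional to $(k_1,\dots,k_n)$.*

*Proof:* See Appendix F.

Taking every $k_i=1$ shows that the i.i.d. matrix is optimal among all Gaussian measurement matrices with $n$ rows. Taking $k_j=M_j$ turns the range $\min_jM_j\le\Gamma\le\sum_jM_j$ of [1, Lemma III.1] into a statement about probabilities.

The lower bound improves considerably when the spectrum is spread out. The next theorem needs no multiplicity assumption.

**Theorem III.4.** *Let $\nu\ge4$ be real, and let $\sigma$ be a spectrum with effective rank at least $\nu$. Then for every admissible $I$,*

$$
P_\sigma(I)\ge p_\nu(I).
$$

*Proof:* See Appendix H.

For integer $\nu$, the flat spectrum attains this bound at every tolerance. The effective ranks of DBD and RBD measurements are

$$
\frac{\|\gamma\|_1}{\max_j\gamma_j/M_j}
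\qquad\text{and}\qquad
\frac{M\|\lambda\|_1}{\|\lambda\|_\infty}.
$$

These are the quantities governing the large-$\epsilon$ cases of the two main theorems in [1]. Once they reach four, they can be read as a guaranteed number of dense Gaussian measurements, with no loss in constants.

## IV. The Density of the Measured Energy

### A. Gamma Sums

Let $G_\alpha$ denote a gamma variable with shape $\alpha$ and unit scale. A *gamma sum* is a sum of independent terms

$$
Y=\sum_{i=1}^n c_iG_{\alpha_i},\qquad c_1>\cdots>c_n>0,\quad\alpha_i>0,
$$

where terms of equal scale have been merged. We call $\alpha_1$ the *leading shape*, and we set

$$
r_i=1/c_i,\qquad A=\sum_i\alpha_i,\qquad\mu=\mathbf EY.
$$

Since $Z^2$ is distributed as $2G_{1/2}$, multiplicity four in a spectrum corresponds to leading shape two.

Let $f$ and $F$ be the density and distribution function of $Y$. Densities and their derivatives are taken to be zero on $(-\infty,0]$. For $t>0$,

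$$
f(t)=Ct^{A-1}\,\mathbf E\exp\Big(-t\sum_i r_iD_i\Big), \tag{3}
$$

where $(D_i)$ has the Dirichlet distribution with parameters $(\alpha_i)$.

Let $f_c$ and $f_{c,c'}$ be the densities obtained by adding to $Y$ one or two independent exponential variables with the indicated means. Comparing Laplace transforms gives

$$
cf_c'=f-f_c,\qquad f_{c'}-f_c=(c-c')f'_{c,c'},\qquad tf=\sum_i\alpha_ic_if_{c_i}, \tag{4}
$$

and

$$
\frac{\partial F}{\partial c_i}=-\alpha_if_{c_i},\qquad
\frac{\partial F}{\partial\alpha_i}=-\int_0^{c_i}f_c\,dc. \tag{5}
$$

These identities do not require distinct scales. They are classical, and differentiation in the scales underlies [7]–[10].

Our first lemma is a consequence of the theory of bell-shaped functions in [12]. We include a proof based on the factorization used there.

**Lemma IV.1.** *Let $f$ be the density of a gamma sum, and let $a<b$.*

1. *If $A>1$, there are $0\le t_-<t_0<t_+$ such that $f'$ is nondecreasing on $(-\infty,t_-]$, strictly decreasing on $(t_-,t_+]$, and increasing on $[t_+,\infty)$. It is positive on $(0,t_0)$ and negative on $(t_0,\infty)$.*
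2. *If $A>1$, $b\le t_0$, and $f'(b)\ge f'(a)$, then $f'(b-y)\ge f'(a-y)$ for all $y\ge0$.*
3. *For every $\ell\ge f(b)-f(a)$, the set $\{y\ge0:f(b-y)-f(a-y)>\ell\}$ is an interval, possibly empty.*

*Proof:* See Appendix A.

### B. Two Convexity Properties

For $t>0$, define

$$
s=-\frac{f'}f,\qquad\beta_i=r_i-s,\qquad
L_i=\frac{c_if_{c_i}}f=\int_0^te^{-r_iy}\frac{f(t-y)}{f(t)}\,dy,\qquad w_i=L_i'.
$$

From (4),

$$
w_i=1-\beta_iL_i,\qquad L_i''=s'L_i-\beta_iw_i,\qquad\sum_i\alpha_iL_i=t. \tag{6}
$$

In particular, $\sum_i\alpha_iw_i=1$ and $\sum_i\alpha_iL_i''=\sum_i\alpha_iL_i'''=0$.

**Lemma IV.2.** *If $\alpha_1>1$, then $\beta_i>0$, $w_i>0$, $s'>0$, and $s''<0$ on $(0,\infty)$. The mode $t_0$ satisfies*

$$
\mu-t_0=\sum_i\alpha_ic_iw_i(t_0)\in[c_n,c_1]. \tag{7}
$$

*Proof:* See Appendix B.

Concavity of $s$ says that the density is skewed to the right. The next lemma limits the skew.

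**Lemma IV.3.** *If $\alpha_1\ge2$, then $R:=1/\beta_1$ is convex, with $R''>0$ when $n\ge2$. Moreover,*

$$
0<R'\le\frac1{\alpha_1-1},\qquad\text{and}\qquad 2R'w_i+RL_i''>0\quad\text{for }i\ge2.
$$

*Proof:* See Appendix C.

Both proofs propagate a shape property from left to right using the last identity in (4). This is in the spirit of Yamazato's proof of unimodality for self-decomposable laws [13].

### C. Transfers of Energy

Given $I=[a,b]$, set

$$
\Theta(c):=f_c(b)-f_c(a).
$$

Suppose that we lower the mean of term $i$ and raise that of term $j$ by the same amount, keeping the shapes fixed. By (5), $P(Y\in I)$ changes at the rate $\Theta(c_i)-\Theta(c_j)$. The following lemma gives the sign of this rate.

**Lemma IV.4.** *Let $Y$ be a gamma sum with mean one, and let $I$ be admissible.*

1. *If $\alpha_1\ge2$, then $\Theta$ is strictly increasing on $(0,c_1]$.*
2. *If $n=2$ and $2\alpha_1,2\alpha_2$ are integers, then $\Theta(c_1)>\Theta(c_2)$.*

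*Proof:* See Appendix D.

## V. Applications

### A. Modifying a Measurement System

Consider a Gaussian DBD matrix with every $M_j\ge4$. Adding a row to a block replaces part of the zero-padded spectrum by its average. So does merging two blocks into one dense block with their combined number of rows. By Theorem III.1, neither change can increase (2), whatever the signal or tolerance.

For blocks of any height, Theorem III.3 shows that a DBD matrix matches the dense matrix exactly when the $M_j$ are proportional to the block energies. Thus the allocation that maximizes the exponent in [1], whenever it is available in integers, also minimizes the failure probability.

### B. Toeplitz Matrices in Channel Sensing

Let an $S$-sparse channel $h\in\mathbb R^N$ be convolved with a probe having i.i.d. $\mathcal N(0,1/J)$ entries. Let $y$ consist of any $J$ output samples at which the probe fully overlaps the channel. This is an RBD measurement with $M=1$, and its effective rank is at least $J/S$ [1, Section V-B]; see also [14]. Theorems III.3 and III.4 give the following.

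**Corollary V.1.** *If $J\ge4S$ and $h\ne0$, then for every admissible $I$,*

$$
p_{J/S}(I)\le P\left(\|y\|_2^2/\|h\|_2^2\in I\right)\le p_J(I).
$$

*Equality holds on the right exactly when the autocorrelation of $h$ vanishes at all nonzero differences of the sampling indices.*

### C. Gaussian Trace Estimation

For a nonzero positive semidefinite matrix $B$, consider the estimator $M^{-1}\sum_{i=1}^Mz_i^TBz_i$ with independent standard Gaussian probes. It has the law of the squared norm of an RBD measurement whose Gram matrix is $B$. Let $\rho=\operatorname{tr}B/\|B\|$.

Hallman [9, Theorem 6] gives two successive upper bounds on the probability that the relative error is at least $\epsilon$. The first is the same probability for the matrix with $\lfloor\rho\rfloor$ eigenvalues equal to one and one equal to $\rho-\lfloor\rho\rfloor$. The second is $P(|\chi^2_{M\rho}/(M\rho)-1|\ge\epsilon)$. They are proved for $\epsilon\ge\epsilon_{\rm rel}$, and [9, Conjecture 3] proposes that $\epsilon_{\rm rel}\le2/(M\rho)$.

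The comparison spectrum majorizes that of $B/\|B\|$, so Theorems III.1 and III.4 apply.

**Corollary V.2.** *If $M\ge4$, both successive inequalities hold for every $\epsilon>0$, so one may take $\epsilon_{\rm rel}=0$. If $M\le3$ and $M\rho\ge4$, the chi-squared bound still holds for every $\epsilon>0$.*

## VI. Conclusion

For Gaussian entries, the hierarchy of dense, distinct, and repeated blocks is an exact ordering of success probabilities once each block has four rows. With fewer rows, the dense matrix remains optimal, but the other two can change places. When the effective rank is at least four, it supplies a chi-squared guarantee at every tolerance.

Several questions remain. We have not determined whether Theorem III.4 extends to $1<\nu<4$, or how large the advantage of repetition can be when $M\le3$. Our arguments also do not address non-Gaussian entries or the simultaneous preservation of many signals.

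## Appendix A: Proof of Lemma IV.1

Let $U(r)=\sum_{r_i\le r}\alpha_i$. Then

$$
\log\mathbf Ee^{-zY}=-\int_0^\infty\Big(\frac1r-\frac1{r+z}\Big)U(r)\,dr.
$$

A theorem of Steutel [15, Theorem 51.12] states that if $U$ is replaced by a measurable $U_0$ with $0\le U_0\le1$ and $\int_0^1U_0(r)\,dr/r<\infty$, this formula defines a mixture of exponential distributions, possibly with an atom at zero.

Put $K=\lceil A\rceil-1$ and $\rho_k=\inf\{r:U(r)>k\}$ for $1\le k\le K$. The function $U_0=U-\sum_k\mathbf 1_{[\rho_k,\infty)}$ meets these conditions. It equals $A-K>0$ for large $r$, so there is no atom. Hence $f$ is obtained from a density $g_0$ with $g_0'<0<g_0''$ by successive convolution with exponential densities of rates $\rho_1,\dots,\rho_K$. Call the successive densities $g_1,\dots,g_K$.

On $(0,\infty)$ we have $g_k'=\rho_k(g_{k-1}-g_k)$, and therefore

$$
(e^{\rho_kt}g_k'')'=\rho_ke^{\rho_kt}g_{k-1}''.
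$$

By Rolle's theorem, each step adds at most one zero to the second derivative. Also $g_k(0+)=0$ for $k\ge1$, so $g_k''(0+)=0$ for $k\ge3$, and these later steps add none. Thus $f''$ has at most $\min(K,2)$ positive zeros.

*Part 1.* If $A>1$, then $f'$ is positive near zero, takes negative values, and tends to zero at infinity. It therefore has a negative minimum at some $t_+$. If $A>2$, then $f'(0+)=0$, and there is also a positive maximum at some $t_-$. If $A\le2$, take $t_-=0$. These extrema exhaust the zeros of $f''$, which proves the claim.

*Part 2.* The hypothesis forces $a\le t_-$. If $b-y\le t_-$, the conclusion follows by monotonicity. Otherwise,

$$
f'(b-y)\ge f'(b)\ge f'(a)\ge f'(a-y).
$$

*Part 3.* Put $D(y)=f(b-y)-f(a-y)$. If $A>1$, then $D$ is absolutely continuous and $D'(y)=f'(a-y)-f'(b-y)$. While $a-y>t_0$, Part 1 permits only a sign change from negative to positive. While $a-y\le t_0\le b-y$, we have $D'\ge0$. After that, Part 2 permits only a change from positive to negative. So $D$ is successively nonincreasing, nondecreasing, and nonincreasing, and the claim follows from $D(0)\le\ell$.

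If $A\le1$, then $f=g_0$. In this case $D$ is nonincreasing for $y<a$, positive and increasing on $[a,b)$, and zero afterwards. The claim again follows. ■

## Appendix B: Proof of Lemma IV.2

The function $H(t)=e^{r_1t}f(t)$ is the convolution of $t_+^{\alpha_1-1}$ with a positive measure. Hence $\beta_1=H'/H>0$, and every $\beta_i>0$. By (3), $s+(A-1)/t$ is analytic at zero, so $s'>0$ and $s''<0$ near zero. We show that neither inequality can fail for a first time.

Suppose that $s'>0$ on $(0,t)$. Then $f(t-y)/f(t)\le e^{s(t)y}$, so $L_i<1/\beta_i$ and $w_i>0$ at $t$. Summing the second identity in (6) gives

$$
ts'(t)=\sum_i\alpha_i\beta_iw_i>0.
$$

Thus $s'>0$ and $w_i>0$ everywhere.

Now suppose that $s''<0$ on $(0,t)$, and write $\kappa=s'(t)$. Concavity gives $L_i\le J_0$, where

$$
J_k=\int_0^\infty y^ke^{-\beta_iy-\kappa y^2/2}\,dy.
$$

Integration by parts gives $\kappa J_1=1-\beta_iJ_0$ and $\kappa J_{k+1}=kJ_{k-1}-\beta_iJ_k$ for $k\ge1$. This yields the classical Mills ratio bound

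$$
0<\kappa^3J_3=\beta_i^2+2\kappa-(\beta_i^3+3\kappa\beta_i)J_0.
$$

Differentiating (6), we obtain

$$
L_i'''=s''L_i+\beta_i^2+2\kappa-(\beta_i^3+3\kappa\beta_i)L_i>s''L_i.
$$

Multiplying by $\alpha_i$ and summing gives $0>ts''(t)$, as required.

Finally, $s(t_0)=0$, so $L_i(t_0)=c_i(1-w_i(t_0))$. Summing and using $\sum_i\alpha_iw_i=1$ proves (7). ■

## Appendix C: Proof of Lemma IV.3

If $n=1$, then $R=t/(\alpha_1-1)$. Assume that $n\ge2$, and put

$$
\delta_i=r_i-r_1,\qquad T_i=2R'w_i+RL_i''.
$$

We have $R'=s'R^2>0$. The function $H$ of Appendix B is convex because $\alpha_1\ge2$, so $R'=1-HH''/(H')^2\le1$.

By (6),

$$
t\beta_1=\sum_i\alpha_i(\beta_i-\delta_i)L_i=A-1-\sum_{i\ge2}\alpha_i\delta_iL_i. \tag{8}
$$

Multiplying by $R$ and differentiating twice gives

$$
\frac{tR''}{R}=\sum_{i\ge2}\alpha_i\delta_iT_i. \tag{9}
$$

The differential equation $L_i'=1-(\delta_i+1/R)L_i$ also gives

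$$
T_i=2R'-1-\delta_iR+\Big[R\delta_i^2+(1-R')\Big(2\delta_i+\frac1R\Big)\Big]L_i. \tag{10}
$$

For $i\ge2$, the coefficient of $L_i$ is positive.

By (3), $R$ and $L_i$ extend analytically to zero, where they vanish and have slopes $1/(A-1)$ and $1/A$. Hence $T_i>0$ and $R''>0$ near zero. In view of (9), it suffices to show that convexity of $R$ on $(0,t]$ implies $T_i(t)>0$ for $i\ge2$.

Set $k=1/R'(t)\ge1$ and $\tau=kR(t)$. Convexity gives $R(t-y)\ge(\tau-y)/k$, and letting $y\uparrow t$ shows that $\tau\le t$. Since $H'/H=1/R$,

$$
\frac{H(t-y)}{H(t)}\ge(1-y/\tau)^k\qquad(0\le y<\tau).
$$

Consequently,

$$
L_i(t)\ge\ell(\tau):=\int_0^\infty e^{-\delta_iy}\varphi(y/\tau)\,dy,
\qquad\varphi(u)=(1-u)_+^k.
$$

With $k$ fixed, $\ell$ solves $\ell'=1-(\delta_i+k/\tau)\ell$. Formula (10) therefore applies to $\ell$ with $R$ replaced by the function $\tau/k$, which has the same value and slope at $\tau$ as $R$ has at $t$. It follows that

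$$
T_i(t)\ge\frac{2\ell'+\tau\ell''}{k}=\frac{(\tau\ell)''}{k}
=\frac1k\int_{(0,1]}u^2e^{-\delta_i\tau u}\,\varphi''(du)>0.
$$

Here $\varphi''$ is a nonzero positive measure because $k\ge1$. This proves that $R''>0$ and $T_i>0$ everywhere.

Finally, $\delta_iL_i<\beta_iL_i<1$, so (8) gives $R\le t/(\alpha_1-1)$ for all $t>0$. Convexity then forces $R'\le1/(\alpha_1-1)$. ■

## Appendix D: Proof of Lemma IV.4

By (4),

$$
\Theta(c)-\Theta(c')=(c-c')\big(f'_{c,c'}(a)-f'_{c,c'}(b)\big). \tag{11}
$$

In this appendix, $f$ denotes the augmented density $f_{c,c'}$, and $s,R,L_i,w_i,t_0$ refer to it. We must prove that $f'(a)>f'(b)$.

Rescale so that $c_1=1$, and let $m$ be the mean *before* the two exponentials are added. Admissibility becomes $ab\le m^2$ and $a+b\ge2m$. If $a\le t_0<b$, the conclusion follows from the signs of $f'$.

### 1) Part 1, when $t_0<a$

Here $m\ge2$, and (7) gives $t_0>m-1$. For $t>t_0$, put $y=t-t_0$ and $u=R(t)-1$, so that $s=u/(1+u)$. Since $R(t_0)=1$, Lemma IV.3 gives $0<u\le y$ and $u'\ge u/y$. Therefore

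$$
\big(\log(-f')\big)'=\frac{s'}s-s=\frac{u'/u-u}{1+u}
\ge\frac{1/y-y}{1+y}=\frac1y-1>\frac1{t-m+1}-1.
$$

Write $\eta=m-a\in(0,1)$ and $\zeta=b-m$. Integration gives

$$
\log\frac{-f'(b)}{-f'(a)}>\big(\log(1+\zeta)-\zeta\big)+\big(-\log(1-\eta)-\eta\big). \tag{12}
$$

Admissibility implies $\zeta\le m\eta/(m-\eta)\le2\eta/(2-\eta)$. The first bracket decreases in $\zeta$, so it is at least

$$
\log\frac{2+\eta}{2-\eta}-\frac{2\eta}{2-\eta}\ge-\frac{\eta^2}{2-\eta}=-\sum_{j\ge2}\frac{\eta^j}{2^{j-1}}.
$$

The second bracket equals $\sum_{j\ge2}\eta^j/j$. Since $j\le2^{j-1}$, the right side of (12) is nonnegative. Thus $f'(a)>f'(b)$.

### 2) Part 1, when $b\le t_0$

Suppose that $f'(b)\ge f'(a)$. By Lemma IV.1, $f'\ge0$ on $(-\infty,b]$, and $f'(b-y)\ge f'(a-y)$ for all $y\ge0$. Both properties survive the addition of an independent nonnegative variable. Such an addition can turn $cG_1$ into $G_1$, because

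$$
\frac{1+cz}{1+z}=c+\frac{1-c}{1+z}
$$

is the Laplace transform of a probability distribution. We may therefore assume that $c=c'=1$. The augmented sum then has mean $m+2$ and leading shape $A_1\ge4$. Taking $y=(a+b)/2-m$, we obtain

$$
f'(m+h)\ge f'(m-h)\quad\text{for some }0<h\le d:=t_0-m. \tag{13}
$$

Let $k=1/R'(t_0)\ge3$. At $t_0$, identity (6) and Lemma IV.3 give

$$
L_1''=\frac{1-w_1}{k}-w_1,\qquad L_i''\ge-\frac{2w_i}{k}\quad(i\ge2).
$$

Summing with the shapes as weights yields

$$
A_1(1-w_1-kw_1)\le2(1-A_1w_1).
$$

Hence $A_1w_1\ge2/(k-1)$, and (7) gives

$$
d\le\frac{2(k-2)}{k-1}.
$$

In particular, $d<2\le m$. Moreover,

$$
d\le\frac{3k}{8},\qquad d^2\le\frac k2. \tag{14}
$$

The first bound follows from $3k^2-19k+32>0$, and the second from $k(k-1)^2\ge k^2(k-2)\ge8(k-2)^2$.

Since $f'(m-d)>0=f'(m+d)$, we must have $h<d$. Write $f'=vf$, where $v=-s$. By Lemma IV.2, $v$ is convex, and it vanishes at $t_0$. Thus

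$$
\log\frac{v(m-h)}{v(m+h)}\ge\log\frac{d+h}{d-h}=2\operatorname{artanh}\frac hd. \tag{15}
$$

Convexity of $R=1/(1+v)$ gives $v(t_0-y)\le y/(k-y)$ for $0\le y\le2d$. Integrating,

$$
\log\frac{f(m+h)}{f(m-h)}\le2k\operatorname{artanh}\frac h{k-d}-2h. \tag{16}
$$

Every odd Taylor coefficient in $h$ on the right of (16) is smaller than the corresponding one in (15). At order one, this follows from $d^2+d<k$. At orders three and higher, it follows from $d<k-d$ and

$$
kd^3\le\frac3{16}k^3<\Big(\frac{5k}8\Big)^3\le(k-d)^3.
$$

All of these inequalities follow from (14). Hence $f'(m+h)<f'(m-h)$, contradicting (13).

### 3) Part 2

Write $c=c_2<1$ and

$$
\alpha=\alpha_1+\alpha_2,\qquad m=\alpha_1+\alpha_2c,\qquad V=\alpha_1+\alpha_2c^2.
$$

The augmented sum has shapes $\alpha_1+1$ and $\alpha_2+1$. By (7), $d:=t_0-m\ge c$, so $a<t_0$. Only the case $b\le t_0$ remains, and by Lemma IV.1 it suffices to contradict (13).

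Apply $(1+\partial_t)(1+c\partial_t)$ to the last identity in (4). With $z=t-m$, this gives

$$
ctf''+\big(V+(1+c)z\big)f'+zf=0. \tag{17}
$$

Let $q=tf'/f$. By (6) and (8), which hold for every gamma sum, $q$ is an affine function plus a positive multiple of $L_1$. By (4), $L_1$ is the function $R$ of the gamma sum obtained by adding one more exponential of mean one. That sum has leading shape at least $5/2$, so Lemma IV.3 shows that $q$ is strictly convex.

We have $q(0+)=\alpha+1$ and $q(t_0)=0$, and (17) gives $q'(t_0)=-d/c$. Hence

$$
d(m+d)<(\alpha+1)c. \tag{18}
$$

Since $\alpha_i\ge1/2$, we have $(\alpha+1)c\le8\alpha_1\alpha_2c\le2m^2$. Thus $d<m$, and again (13) requires $h<d$.

Let $\phi=f''/f'$. For $0<z<d$, equation (17) gives

$$
-c\big(\phi(m+z)+\phi(m-z)\big)
=\frac{2\big(Vm-(1+c)z^2\big)}{m^2-z^2}
+z\Big(\frac1{q(m+z)}-\frac1{q(m-z)}\Big). \tag{19}
$$

By convexity,

$$
\frac{q(m+z)}{q(m-z)}\le\frac{d-z}{d+z},\qquad q(m+z)\le\frac{(\alpha+1)(d-z)}{t_0}.
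$$

Also $(m^2-z^2)/(d^2-z^2)\ge m^2/d^2$. Therefore the right side of (19), multiplied by $(m^2-z^2)/2$, is at least

$$
Vm-(1+c)z^2+\frac{t_0m^2}{(\alpha+1)d^2}z^2.
$$

This expression is affine in $z^2$ and positive at zero. It is positive for all $0<z<d$ provided that

$$
(1+c)d^2\le Vm+\frac{t_0m^2}{\alpha+1}. \tag{20}
$$

Suppose first that $\alpha_1\ge\alpha_2$. Then $1+c\le2m/\alpha$. Using $V\ge m^2/\alpha$, $d<m$, $t_0\ge2d$, and $\alpha\ge1$, we see that each term on the right of (20) is at least $md^2/\alpha$. This proves (20).

Suppose instead that $\alpha_1<\alpha_2$, so that $\alpha_2\ge1$. Since $t_0\ge(\alpha+1)c$, the last term in (20) is at least $cd^2$. Expanding $Vm$ gives

$$
\begin{aligned}
2Vm-(\alpha+1)c&\ge2\alpha_1^2-(\alpha_1+1)c+c^2+2c^3\\
&\ge\Big(c-\frac12\Big)^2+\Big(\frac14-\frac c2+2c^3\Big)\ge0.
\end{aligned}
$$

The last bracket is nonnegative, as one sees separately for $c\le1/2$ and $c\ge1/2$. By (18), $Vm\ge d^2$, and (20) follows.

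We conclude that $\int_{m-h}^{m+h}\phi<0$. Thus $f'(m+h)<f'(m-h)$, contradicting (13). ■

## Appendix E: Proof of Theorem III.1

Discard coordinates that vanish in both spectra, and let $\sigma(\theta)=(1-\theta)\sigma+\theta\sigma'$. For $0<\theta<1$, this vector is positive and sorted, and its first four entries agree. Let $\Theta$ refer to the associated gamma sum, and put $S_i=\sum_{l\le i}(\sigma_l'-\sigma_l)\ge0$. By (5), summation by parts, and Lemma IV.4,

$$
\frac d{d\theta}P_{\sigma(\theta)}(I)
=-\sum_iS_i\Big(\Theta\big(2\sigma_i(\theta)\big)-\Theta\big(2\sigma_{i+1}(\theta)\big)\Big)\le0.
$$

Continuity at the endpoints proves the inequality.

If the derivative vanishes at some $\theta$, then $S_i(\sigma_i-\sigma_{i+1})=S_i(\sigma_i'-\sigma_{i+1}')=0$ for every $i$. Another summation by parts gives $\sum_i(\sigma_i'-\sigma_i)^2=0$. ■

## Appendix F: Proof of Theorem III.3

We examine the extremizers, following the approach of [7]. We also use Descartes' rule for Laplace transforms [16, Part V]: if a function on $(0,\infty)$ is not almost everywhere zero and has at most $k$ sign changes, then its transform has at most $k$ real zeros where it converges absolutely.

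First consider $(1-u)\chi_k^2/k+u\chi_1^2$ for $0<u<1/(k+1)$. By Part 2 of Lemma IV.4, its probability of lying in $I$ strictly increases with $u$. Hence $p_k(I)<p_{k+1}(I)$.

Now let $u$ maximize or minimize the continuous function $P(Q\in I)$ on the simplex. Discard zero weights and merge equal scales. Suppose that at least two scales $c_1>c_2>\cdots$ remain. Stationarity and (5) give $\Theta(c_1)=\Theta(c_j)$ for every $j$. With $g=f_{c_1}$, identity (11) shows that

$$
\int_0^\infty\big(g'(b-y)-g'(a-y)\big)e^{-y/c_j}\,dy=0\qquad(j\ge2).
$$

The density $g$ has leading shape at least $3/2$ and mean $1+c_1$. By (7), its mode is at least $1>a$. Parts 1 and 2 of Lemma IV.1 then show that $g'(b-y)-g'(a-y)$ changes sign at most once for $y>0$. Descartes' rule permits only one scale below $c_1$. But this contradicts Part 2 of Lemma IV.4.

Thus every extremizer has a single scale, and $Q$ is distributed as $\chi_k^2/k$ with $k=\sum_{u_i>0}k_i$. Strict monotonicity of $p_k(I)$ gives both bounds and the equality condition. ■

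## Appendix G: Proof of Theorem III.2

Since $\gamma\prec\lambda$, the case $M\ge4$ follows from Theorem III.1. The two spectra agree exactly when the blocks are orthogonal, because

$$
\|\lambda\|_2^2=\|\gamma\|_2^2+2\sum_{i<j}\langle x_i,x_j\rangle^2.
$$

The case $J=1$ is trivial. For $J=2$, Part 2 of Lemma IV.4 shows that bringing the two weights closer increases the success probability. For $N=1$, the RBD success probability is $p_M(I)$, and Theorem III.3 applies.

For Part 2, take $x_1=e_1$ and $x_2=x_3=\sqrt\delta\,e_2$, with all other blocks zero. Let $\xi_1,\xi_2,\xi_3$ be independent copies of $\chi_M^2/M$, with density $f$ and distribution function $F$. The measured energy is distributed as $\xi_1+\delta W$, where $W=\xi_2+\xi_3$ for DBD and $W=2\xi_2$ for RBD. For $I=[a,b]=[1-\epsilon,1+\epsilon]$, the success probability is

$$
\mathbf E\big[F(b+\delta(2b-W))-F(a+\delta(2a-W))\big].
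$$

Both versions of $W$ have mean two and exponential tails, and their variances are $4/M$ and $8/M$. Since $F$ is smooth near $a$ and $b$, Taylor expansion gives

$$
P_{\rm RBD}(I)-P_{\rm DBD}(I)=\frac{2\delta^2}{M}\big(f'(b)-f'(a)\big)+O(\delta^3).
$$

For $M=1,2$, we have $f''>0$ on $(0,\infty)$. For $M=3$,

$$
\frac{f''(t)}{f(t)}=\frac{(3t-1)^2-2}{4t^2}>0\qquad\text{for }t\ge\frac56.
$$

In the stated ranges of $\epsilon$, the difference is therefore positive for small $\delta$. ■

## Appendix H: Proof of Theorem III.4

We reduce to a shifted gamma variable, remove the shift, and then compare degrees of freedom.

### 1) Reduction to one scale

Let $n$ be the length of $\sigma$. Consider all variables

$$
u_0+\sum_{i=1}^nc_iG_{u_i/c_i},
$$

where $(u_0,\dots,u_n)$ is a probability vector and $0\le c_i\le2/\nu$. A term with $c_i=0$ or $u_i=0$ is the constant $u_i$. This family contains $\sum_i\sigma_iZ_i^2$.

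The parameter set is compact, and the law depends continuously on the parameters. Each member either has a density or equals one, which is interior to $I$. Hence some member minimizes the probability of $I$, and it is not constant. After merging terms, write it as $u_0+Y$, where $Y$ is a gamma sum. Define $\Theta$ using $Y$ and the interval $I-u_0$, and set

$$
D(y)=f(b-u_0-y)-f(a-u_0-y),\qquad\Psi(c)=\frac1c\int_0^c\Theta(c')\,dc'.
$$

By (5), the probability has derivative $-\Psi(c_i)$ in $u_i$ and derivative $\alpha_i(\Psi(c_i)-\Theta(c_i))$ in $c_i$. Its right derivative in $u_0$ is $-D(0)$.

Suppose that $Y$ has at least two scales $c_1>c_2$. Since $0<c_2<2/\nu$, minimality gives

$$
\Psi(c_1)=\Psi(c_2)=\Theta(c_2)=:\ell,\qquad D(0)\le\ell.
$$

The integral $\int_0^c(\Theta-\ell)$ vanishes at $0$, $c_2$, and $c_1$. Thus $\Theta-\ell$ has at least three positive zeros: one in $(0,c_2)$, one at $c_2$, and one in $(c_2,c_1)$. On the other hand,

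$$
c\big(\Theta(c)-\ell\big)=\int_0^\infty\big(D(y)-\ell\big)e^{-y/c}\,dy.
$$

By Part 3 of Lemma IV.1, $D-\ell$ has at most two sign changes. This contradicts Descartes' rule.

The minimizer is therefore $1+(G_\alpha-\alpha)/m$, with $m\ge\nu/2\ge2$ and $0<\alpha\le m$.

### 2) Removing the shift

Put $\eta=m(1-a)$ and $\zeta=m(b-1)$. Admissibility says that

$$
0\le m(\zeta-\eta)\le\eta\zeta. \tag{21}
$$

We claim that the continuous function $P(-\eta\le G_\alpha-\alpha\le\zeta)$ is nonincreasing for $0<\alpha\le m$. Let $f$ now be the density of $G_\alpha$. For $\alpha\ne\eta$, identities (4) and (5) show that the derivative is $g(\alpha+\zeta)-g(\alpha-\eta)$, where

$$
g=f-\int_0^1f_c\,dc=\int_0^1cf_c'\,dc.
$$

By (3), $f_c(t)/(t^\alpha e^{-t})$ is nonincreasing for $c\le1$, so $g(t)\le0$ for $t\ge\alpha$. Also $g(t)\ge0$ for $t\le\max(0,\alpha-1)$, since $f$ is nondecreasing up to that point.

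It remains to treat $\alpha-\eta>\max(0,\alpha-1)$. In this case $\eta<1$, and (21) gives $\zeta<2$. We have $g'=f'+\partial_\alpha f=fB$, where

$$
B(t)=\log t+\frac{\alpha-1}{t}-1-\psi(\alpha)
$$

and $\psi$ is the digamma function. The standard bound $\psi(\alpha+1)>\log(\alpha+1/2)$ gives

$$
B(\alpha)=\log\alpha-\psi(\alpha+1)<-\frac1{2\alpha+1}.
$$

Since $B$ increases for $t>\max(0,\alpha-1)$, it is negative on $[\alpha-\eta,\alpha]$.

Pair each $t\in[\alpha,\alpha+\zeta]$ with $t^*=\alpha^2/t$. By (21) and $\alpha\le m$, we have $t^*\ge\alpha-\eta$. The pairing preserves the measure $dt/t$. Writing $t=\alpha e^\tau$, we also have

$$
\frac{t^*f(t^*)}{tf(t)}=e^{2\alpha(\sinh\tau-\tau)}\ge1.
$$

Finally,

$$
B(t)+B(t^*)=2B(\alpha)+\frac{(\alpha-1)(t-\alpha)^2}{\alpha^2t}<0.
$$

This is immediate for $\alpha\le1$. For $\alpha>1$, it follows from $t<\alpha+2$ and

$$
\frac{4(\alpha-1)}{\alpha^2(\alpha+2)}<\frac2{2\alpha+1},
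$$

which is equivalent to $\alpha(\alpha-1)^2+\alpha+2>0$.

Thus every pair contributes negatively to $\int_{\alpha-\eta}^{\alpha+\zeta}fB$, as does any unpaired part to the left of $\alpha$. This proves the claim. Increasing $\alpha$ to $m$ shows that the minimum in Step 1 is at least $p_{2m}(I)$.

### 3) Comparing degrees of freedom

Let $\Theta$ refer to $G_m/m$. For $m\ge2$, identity (5) and Part 1 of Lemma IV.4 give

$$
\frac d{dm}p_{2m}(I)=\int_0^{1/m}\big(\Theta(1/m)-\Theta(c)\big)\,dc>0.
$$

Since $2m\ge\nu\ge4$, we conclude that $P_\sigma(I)\ge p_{2m}(I)\ge p_\nu(I)$. ■
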